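\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}\usepackage{mathptmx}
\usepackage{booktabs,setspace}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\risk}{\mathrm{Risk}_n}

\theoremstyle{plain}
\newtheorem{result}{Result}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{\bfseries How fast can Mendelian randomization learn a nonlinear dose-response when additive genetic effects vary between people?}
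\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
\noindent Genetic effects that differ between people make two-sample Mendelian randomization hard to interpret under nonlinearity, and they bias the stratification methods applied to individual-level data. We determine how accurately a dose-response curve can be estimated in their presence. Genes are assumed to act additively within each person, through a normal polygenic score and a normal unmeasured remainder. The effect of the score is bounded and bounded away from zero, and the non-genetic part of exposure has at most normal tails. Otherwise genetic effects and smooth individual curves may depend arbitrarily on unmeasured confounders. The target is the average curve with people weighted inversely to their genetic effect; its slope is the population slope when individual slopes are independent of that effect. For curves with $\beta$ derivatives the minimax error is $n^{-\min\{\alpha,\,\beta/(2\beta+1)\}+o(1)}$, where $\alpha$ is an explicit function of the heritability $H$ and the variance $R^2<1/2$ explained by the score. A closed-form estimator that takes $R^2$ and $H$ as known attains this rate. For contrasts that measure curvature it does so even when every variant has an additive direct effect on the outcome. For weak scores $\alpha\sim\artanh(H)/\log(1/R^2)$. This order cannot be improved by assuming one curve for everyone, as long as genetic effects may vary at all. Designs that never observe exposure and outcome in the same person converge at best logarithmically.
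\end{abstract}

\section{Introduction}

Tchetgen Tchetgen~\cite{TT2026} showed that, when the dose-response is nonlinear, each variant's Wald ratio averages the causal slope with weights of its own, so that pooled two-sample estimates have no fixed meaning and curvature is mistaken for pleiotropy. He traced the difficulty to heterogeneity in the way genes move the exposure, and recommended a return to individual-level data. As he also observed, the same heterogeneity undermines the methods now applied to such data. The residual~\cite{Burgess2014} and doubly ranked~\cite{Tian2023} methods need genetic effects to be constant or to preserve ranks, and there is growing evidence of bias because they do not~\cite{Hamilton2025,WangMorrison2026}. It is therefore unclear how much individual-level data can deliver in the very situation that motivates collecting them.

Existing theory does not say. Control functions identify the curve~\cite{ImbensNewey2009}, and when everyone shares one curve they give ordinary nonparametric rates~\cite{NPV1999,Sunada2026}, but a first stage with random coefficients generally has no control function~\cite{Kasy2011}. Hoderlein et al.~\cite{HHM2017} and Hartwig et al.~\cite{Hartwig2023,Hartwig2026} allow a heterogeneous first stage and keep the outcome linear in exposure. The additive-density model of Chen et al.~\cite{ChenZhangCui2026} identifies the curve but excludes even the additive-error first stage. Chernozhukov et al.~\cite{Chernozhukov2026} leave both stages unrestricted apart from monotonicity, and obtain compliance-weighted average slopes rather than a curve. Nonparametric instrumental regression~\cite{NeweyPowell2003} needs a common curve and valid instruments, and converges logarithmically in normal designs~\cite{ChenReiss2011}.

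We answer the question in the normal additive polygenic model, with unmeasured gene--environment interaction, heterogeneous curves and additive pleiotropy, under the regularity conditions of Section~\ref{sec:model}. Our main result is the exact minimax exponent for a causal dose-response curve, together with an estimator that attains it. The rate is polynomial for every score strength we consider. It depends on the heritability as well as on the score, because unmeasured variants randomize exposure too. The worst case already occurs with valid instruments and a constant genetic effect, so that interaction, and for curvature contrasts pleiotropy, cost nothing further in the exponent. A second result shows that a common curve improves the exponent for weak scores by at most a constant factor, once genetic effects are allowed to vary. We know of no earlier minimax rate for a nonparametric dose-response under a random-coefficient first stage.

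Several of the tools are borrowed. That inverse weights give slow rates governed by tails is the theme of Khan and Tamer~\cite{KhanTamer2010}. Exogenous noise of known distribution is used as a source of randomization by Eckles et al.~\cite{Eckles2020}. Truncating an orthogonal expansion at a logarithmic order is standard in the stable extrapolation of analytic functions~\cite{DemanetTownsend2019}, and moment matching is standard in lower bounds~\cite{CaiLow2011}. All proofs are given in the Appendix.

\section{The model and the target}
\label{sec:model}

We observe $n$ independent copies of a polygenic score $Z$, a continuous exposure $A$ and an outcome $Y=Y(A)$. As in ref.~\cite{TT2026}, $U$ denotes the unmeasured confounders, of any dimension, and $h(a,u)=\E\{Y(a)\mid U=u\}$. We write $\varphi_s$ for the centered normal density with standard deviation $s$, and $\varphi=\varphi_1$.

\begin{condition}[Additive gene action]\label{c:add}
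There is an unobserved $N$ such that $U$, $Z$ and $N$ are independent and $Z$ and $N$ are standard normal. With $S=Z+\sigma N$ for a constant $\sigma>0$,
\begin{equation}\label{eq:model}
A=V+BS,\qquad \E\{Y(a)\mid U,Z,N\}=h(a,U)+D_1Z+D_2S,
\end{equation}
where $V$, $B$, $D_1$ and $D_2$ are functions of $U$.
\end{condition}

\noindent Here $S$ is the whole genetic liability, of which the score is the measured part. The coefficient $B$ is the person's responsiveness to it, and $D_1$ and $D_2$ are pleiotropic effects. Ranks need not be preserved and $B$ may take both signs.

\paragraph{Where the model comes from.}
Let $G_1,\dots,G_L$ be standardized variants, independent of each other and of $U$, and let
\begin{equation}\label{eq:poly}
A=V_0+\sum_j B_jG_j,\qquad \E\{Y(a)\mid U,G\}=h(a,U)+\sum_j\Delta_jG_j,\qquad Z=\sum_j\gamma_jG_j,
\end{equation}
where $V_0$, $B_j$ and $\Delta_j$ are arbitrary functions of $U$ and the $\gamma_j$ are constants with $\sum_j\gamma_j^2=1$. Treat the $G_j$ as normal and put $B=\sum_j\gamma_jB_j$. Given $U$, the remainder $\sum_jB_jG_j-BZ$ is normal and independent of $Z$. If its variance is at least $\sigma^2B^2$, split it into $\sigma BN$ and an independent normal excess, and include the excess in $U$ and in $V$. The conditional mean of the direct effect is linear in $Z$, $N$ and the excess. The last term has mean zero, is free of $a$, and can be added to $h$. This gives \eqref{eq:model}, so each variant may interact with the environment in its own way. Section~\ref{sec:counts} treats allele counts.

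\begin{condition}[Regularity]\label{c:reg}
Fix a bounded open interval $I$ of doses, an integer $\beta\ge1$ and constants $\tau,M>0$. We have $1/M\le|B|\le M$, and $h(\cdot,U)$ has $\beta$ continuous derivatives on $I$. A function $W=W(U)\ge1$ bounds $|D_1|$, $|D_2|$, $\var(Y\mid U,Z,N)^{1/2}$, and $|\partial_a^ih(a,U)|$ for $a\in I$ and $0\le i\le\beta$. With $X=V/B$,
\begin{equation}\label{eq:tail}
\E\bigl[W^2\exp\{X^2/(2\tau^2)-|X|\}\bigr]\le M.
\end{equation}
\end{condition}

\noindent For bounded $W$, \eqref{eq:tail} holds with some $M$ if the tails of $X$ are no heavier than those of a normal with variance $\tau^2$. Define
\[
R^2=\frac1{1+\sigma^2+\tau^2},\qquad H=\frac{1+\sigma^2}{1+\sigma^2+\tau^2}.
\]
If $X$ has variance $\tau^2$ within levels of $B$, these are the variance explained by the score and the heritability within each level. In general they describe the least favorable case that the conditions allow. We assume throughout that $R^2<1/2$.

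\paragraph{The target.}
Write $D=D_1+D_2$. Weighting by $1/\varphi(Z)$ makes the score uniform on the line. For bounded $\chi$ supported in $I$, a change of variables then gives (Appendix~\ref{app:target})
\begin{equation}\label{eq:flat}
\E\left\{\frac{Y\chi(A)}{\varphi(Z)}\right\}=\int\chi(a)\,m(a)\dd a,\qquad
m(a)=\E\left\{\frac{h(a,U)+D(a-V)/B}{|B|}\right\}.
\end{equation}
Replacing $Y$ by one replaces $m$ by the constant $d=\E(1/|B|)$. With valid instruments, $m(a)/d$ equals
\begin{equation}\label{eq:hstar}
h^*(a)=\frac{\E\{Y(a)/|B|\}}{\E(1/|B|)},
\end{equation}
and pleiotropy adds only an affine function of $a$. This identity is elementary and is only our starting point; a related integral over the instrument is used for linear outcomes in ref.~\cite{HHM2017}.

The weights in \eqref{eq:hstar} do not change with dose, so $h^*$ is the dose-response curve of one fixed population. It is $\E\{Y(a)\}$ when $B$ is constant. Its slope differs from the population slope by $\cov\{\partial_ah(a,U),1/|B|\}/d$. The slopes therefore agree when everyone shares one curve, $h(a,u)=h(a)+\nu(u)$. They also agree when individual slopes are independent of $B$, which is the no simultaneous heterogeneity assumption~\cite{Hartwig2023} without its linearity clause. Absent some such restriction the population curve is not identified (Appendix~\ref{app:target}).

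We estimate
\[
\theta=\sum_ic_i\,h^*(a_i)
\]
for finitely many distinct doses $a_i\in I$ and nonzero constants $c_i$. This covers the value of the curve at a dose and the effect of moving between two doses. We call $\theta$ a \emph{curvature contrast} if $\sum_ic_i=\sum_ic_ia_i=0$, as for a second difference. For a curvature contrast, $\cP$ denotes all models satisfying Conditions~\ref{c:add} and~\ref{c:reg}. For any other $\theta$ it denotes those with $D_1=D_2=0$. In both cases $\theta=\sum_ic_im(a_i)/d$ on $\cP$. For $\mathcal Q\subseteq\cP$ let
\[
\risk(\mathcal Q)=\inf_{\hat\theta}\,\sup_{\mathcal Q}\E|\hat\theta-\theta|,
\]
the infimum being over all estimators. The lower bounds assume that $M$ exceeds a constant depending on $R^2$ and $H$.

\section{The best attainable rate}
\label{sec:rate}

Define
\begin{equation}\label{eq:alpha}
\xi=\left(\frac{H-R^2}{H+R^2-2HR^2}\right)^{1/2},\qquad
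\alpha=\frac12\left[1-\frac{\artanh\{(1-2R^2)\xi\}}{\artanh\xi}\right].
\end{equation}

\begin{result}\label{res:main}
Let $\alpha_\beta=\min\{\alpha,\beta/(2\beta+1)\}$. There is a constant $C$ such that, for all large $n$,
\[
n^{-\alpha_\beta}\,e^{-C\sqrt{\log n}}\ \le\ \risk(\cP)\ \le\ n^{-\alpha_\beta}\,e^{C\sqrt{\log n}} .
\]
The upper bound is attained by the estimator \eqref{eq:est}, which uses $R^2$, $H$, $\beta$ and $M$. The lower bound holds already for a binary outcome, valid instruments, $B=1$ and $V\sim N(0,\tau^2)$.
\end{result}

\noindent The models in the lower bound have the location-shift first stage that ref.~\cite{TT2026} calls benign. There $h^*$ is the population curve and $A-Z$ is a known control function. An analyst who is told all this cannot improve on the exponent that \eqref{eq:est} achieves without being told.

\subsection{The estimator}

The weight $1/\varphi(Z)$ in \eqref{eq:flat} can give an infinite variance. It is also more than we need. What must be made uniform is the liability $S$, and only over the range where people can reach the doses of interest. Signed weights on moderate scores can achieve this. Put
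\[
t=\frac{1-2R^2}{2(1-R^2)},\qquad p=\frac1{2(1-R^2)\xi},\qquad
x_0=\frac{1+(1-2R^2)\xi}{1-(1-2R^2)\xi},\qquad x_1=\frac{1+\xi}{1-\xi},
\]
so that $1<x_0<x_1$ and $x_0=x_1^{1-2\alpha}$. With $L_j$ the Laguerre polynomial of degree $j$ and parameter $-1/2$, the weight of order $k$ is
\begin{equation}\label{eq:weight}
w_k(z)=\sqrt{2\pi(1+x_0)}\ e^{-(t+p-1)z^2/2}\sum_{j=0}^k(-x_0)^jL_j(pz^2).
\end{equation}
It is bounded. Using $w_k(Z)$ in place of $1/\varphi(Z)$ leaves a bias of order $(x_0/x_1)^k$ and gives a standard error of order $x_0^k/\sqrt n$, both up to factors $e^{C\sqrt k}$. The two balance when $x_1^k=\sqrt n$, at an error of $n^{-\alpha}$.

To estimate the curve at a point we lower the order as the dose window narrows. Let $K$ be an infinitely differentiable kernel with integral one and vanishing moments of orders $1,\dots,\beta-1$. Its support lies in a closed interval about zero whose translates by the $a_i$ lie in $I$. Put $K_j(x)=2^jK(2^jx)$, $\chi_0=K$ and $\chi_j=K_j-K_{j-1}$, and set
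\[
J=\left\lfloor\frac{\log_2n}{2\beta+1}\right\rfloor,\qquad n_j=n\,2^{-j(2\beta+1)},\qquad k_j=\left\lfloor\frac{\log n_j}{2\log x_1}\right\rfloor .
\]
With $\Pn$ the sample mean, the estimator is
\begin{equation}\label{eq:est}
\hat\theta=\frac1{\hat d}\sum_ic_i\,\hat m(a_i),\qquad
\hat m(a)=\sum_{j=0}^J\Pn\{Y\chi_j(A-a)\,w_{k_j}(Z)\},
\end{equation}
where $\hat d$ is $\Pn\{K(A-a_1)w_{k_0}(Z)\}$ truncated to $[1/M,M]$. No first stage is fitted and no effect modifier has to be measured.

\subsection{What sets the exponent}

Table~\ref{tab:alpha} gives values of $\alpha$. As $H$ decreases to $R^2$, so that the score captures all genetic variation, $\xi\to0$ and $\alpha\to R^2$. Strict convexity of $\artanh$ gives $\alpha>R^2$ whenever $H>R^2$, and $\alpha\to1/2$ as $H\to1$. Heritability that the score misses is thus useful, although it is never observed. For fixed $H$ and $R^2\to0$, we have $1-\xi\sim R^2(1-H)/H$ and $1-(1-2R^2)\xi\sim R^2(1+H)/H$, so
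\begin{equation}\label{eq:weak}
\alpha\sim\frac{\artanh H}{\log(1/R^2)} .
\end{equation}

\begin{table}[!htbp]\centering\small
\caption{The exponent $\alpha$ of \eqref{eq:alpha}. Every entry is below $1/3$, so in these cases $\alpha_\beta=\alpha$ for all $\beta\ge1$.}
\label{tab:alpha}
\begin{tabular}{lcccc}
\toprule
 & $R^2=0.02$ & $R^2=0.05$ & $R^2=0.10$ & $R^2=0.20$\\
\midrule
$H\downarrow R^2$ & 0.02 & 0.05 & 0.10 & 0.20\\
$H=0.3$ & 0.08 & 0.11 & 0.15 & 0.22\\
$H=0.5$ & 0.12 & 0.15 & 0.19 & 0.26\\
$H=0.8$ & 0.18 & 0.22 & 0.26 & 0.32\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Implication for practice.}
Summary statistics cannot separate curvature from pleiotropy~\cite[Proposition~1]{TT2026}. In our model one-sample data can, with no valid variant and no restriction linking direct effects to instrument strength. The price is a slow rate. For a score explaining 5\% of an exposure with heritability one half, halving the worst-case error takes, asymptotically, about a hundred times as many people. Assuming more derivatives does not change this figure.

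\section{A common curve does not restore the usual rate}
\label{sec:common}

The lower bound in Result~\ref{res:main} uses people with different curves. One might hope that the difficulty disappears when everyone shares one, as it does when a control function exists~\cite{NPV1999,Sunada2026}. For $\epsilon>0$, let $\cP_\epsilon$ consist of the models in $\cP$ with a binary outcome, valid instruments, $h(a,u)=h(a)+\nu(u)$, and a positive $B$ whose largest and smallest values have ratio at most $1+\epsilon$.

\begin{result}\label{res:common}
For every $\epsilon>0$ there is a constant $\Gamma$, depending only on $H$ and $\epsilon$, such that for all large $n$
\[
\risk(\cP_\epsilon)\ \ge\ n^{-\Gamma/\log(H/R^2)} .
\]
\end{result}

\noindent The upper bound of Result~\ref{res:main} applies to $\cP_\epsilon$. By \eqref{eq:weak}, the best exponent on $\cP_\epsilon$ is therefore of exact order $1/\log(1/R^2)$ as $R^2\to0$ with $H$ and $\epsilon$ fixed. We have not determined its constant.

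The proof (Appendix~\ref{app:common}) compares an unconfounded nonlinear effect with a model in which exposure has no effect at all. In the second, the confounder is tied to $B$ so that the two models agree on every interaction between exposure and score below a chosen order. Both satisfy the no unmeasured common effect modifier condition of ref.~\cite{TT2026}, and in neither do the exposure distribution functions cross. Those conditions make a Wald ratio interpretable, but they do not make the curve easy to estimate. Allowing any fixed amount of variation in genetic effects moves the weakness of the score into the exponent of the rate.

\section{What separate samples cannot do}
\label{sec:hybrid}

A hybrid design~\cite{TT2026} combines individual-level exposure data with outcome data from another study. The following bound is the familiar severely ill-posed rate~\cite{ChenReiss2011}. We state it in our class of models so that the designs can be compared.

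\begin{proposition}\label{prop:hybrid}
Any estimator based on the distribution of $(Z,A)$ and $n$ draws of $(Z,Y)$ has worst-case mean absolute error at least $c(\log n)^{-\beta/2}$ for large $n$, with $c>0$. This holds already over the models in $\cP$ with a binary outcome, valid instruments, $B=1$ and a common curve.
\end{proposition}

\noindent The sample size needed for a given worst-case accuracy is thus polynomial in the reciprocal of that accuracy with one sample, and at least exponential in a power of it with two. The gain comes from measuring exposure and outcome in the same people.

\section{Allele counts}
\label{sec:counts}

A real score is only approximately normal. The weights \eqref{eq:weight} are smooth and bounded, and the estimator keeps a polynomial rate when many variants each have a small effect.

\begin{proposition}\label{prop:counts}
Let \eqref{eq:poly} hold with independent standardized $G_j$, not necessarily normal. Suppose that $\E(Y^2)$, $\sum_j\Delta_j^2$, and $|\partial_a^ih(a,U)|$ for $a\in I$ and $i\le3$ are at most $M$, and that replacing the $G_j$ by normal variables gives a model in $\cP$. Let $\eta\le1$ be a known bound on
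\[
\sum_j\E(G_j^4)\,\E\{(|\gamma_j|+|B_j|+|\Delta_j|)^3\}.
\]
There are constants $c,c',C>0$, free of $n$ and $L$, with the following property. If $J$ and the $k_j$ in \eqref{eq:est} are chosen as for a sample of size $n'=\lceil(\eta+n^{-1/2})^{-c}\rceil$, then $\E|\hat\theta-\theta|\le C(\eta+n^{-1/2})^{c'}$.
\end{proposition}

\noindent For $L$ common variants with effects of order $L^{-1/2}$, $\eta$ is of order $L^{-1/2}$. We do not claim that $c'$ is optimal.

\section{Discussion}

Heterogeneous genetic effects do not put a nonlinear dose-response out of reach. In the normal additive model a causal curve can be estimated at a polynomial rate without rank preservation, and its curvature can be estimated without a valid instrument. Result~\ref{res:main} gives the best exponent. Result~\ref{res:common} shows that a common curve does not change its order for weak scores. A method whose error shrinks at the usual nonparametric rate, however weak the score, must therefore be relying on some further assumption, such as rank preservation.

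The limits of these results should be clear. They are asymptotic and worst-case. The factors $e^{C\sqrt{\log n}}$ may be substantial at biobank sizes, and we have not studied finite-sample performance. Additivity is assumed on the scale on which exposure is analyzed. People who do not respond to the score at all are excluded, as with alcohol variants among lifelong abstainers. Pleiotropy must be additive in the mean, which is natural only for continuous outcomes. Finally, the estimator needs values of $R^2$ and $H$ for which the conditions hold, and its advantage over the exponent $R^2$ rests on the unmeasured genetic remainder being normal and independent of the confounders.

We draw three conclusions for practice. First, when the shape of the curve is the question and no parametric form is trusted, one-sample data should be preferred to hybrid designs. Second, a precise stratified estimate from a weak score should be presented as resting on its first-stage assumption. Third, heritability should be reported beside the variance explained by the score, since together they set the attainable rate.

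\appendix
\section*{Appendix}
\numberwithin{equation}{section}

\noindent Constants $C$ and $c>0$ may change from line to line. They may depend on $\sigma,\tau,M,\beta,I,K$ and the contrast, but not on $n$, on the orders $j$ and $k$, or on the model in $\cP$.

\section{The target}
\label{app:target}

\paragraph{Identity \eqref{eq:flat}.}
Given $U$ and $Z=z$, the liability has density $\varphi_\sigma(s-z)$. For a bounded function $q$,
\begin{equation}\label{eq:basic}
\E\left\{Y\chi(A)\frac{q(Z)}{\varphi(Z)}\right\}
=\E\iint\chi(V+Bs)\{h(V+Bs,U)+D_1z+D_2s\}\,q(z)\,\varphi_\sigma(s-z)\dd z\dd s .
\end{equation}
The integral converges absolutely, because \eqref{eq:tail} gives $\E\{W(1+|X|)\}\le C$. With $Q=q*\varphi_\sigma$ we have $\int zq(z)\varphi_\sigma(s-z)\dd z=sQ(s)+\sigma^2Q'(s)$. Substituting $s=s_a=(a-V)/B$ turns \eqref{eq:basic} into
\begin{equation}\label{eq:basic2}
\int\chi(a)\,\E\left[\frac{\{h(a,U)+Ds_a\}Q(s_a)+\sigma^2D_1Q'(s_a)}{|B|}\right]\dd a .
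\end{equation}
Taking $q=Q=1$ gives \eqref{eq:flat}.

\paragraph{The population curve is not identified.}
Let $B$ equal 1 or 2 with equal probability, let $X\sim N(0,\tau^2)$ be independent of $B$, and let $U=(V,B)$. Write $f(v\mid b)$ for the conditional density of $V$. For a smooth nonnegative bump $\zeta$ and small $\varepsilon$, let $Y$ be binary with valid instruments and
\[
h(a,v,b)=\tfrac12+\varepsilon(-1)^b\,\zeta(a)\,\zeta\{(a-v)/b\}/f(v\mid b).
\]
The perturbation changes the density of $(Y=1,A=a)$ given $S=s$ by $\frac\varepsilon2\sum_b(-1)^b\zeta(a)\zeta(s)=0$, so the observed distribution does not depend on $\varepsilon$. Yet $\E\{Y(a)\}=\frac12+\frac\varepsilon2\zeta(a)\int\zeta$.

\section{A singular value identity}
\label{app:svd}

\paragraph{Hermite functions.}
Let $\ell_j(x)=e^{-x^2/2}L_j(x^2)$, a multiple of the Hermite function of order $2j$. We use the following classical facts~\cite[Chapter~V]{Szego}. The $\ell_j$ form an orthogonal basis of the even functions in $L^2(\mathbb R)$, with $\|\ell_j\|_2^2=\sqrt\pi\binom{2j}j4^{-j}\asymp(j+1)^{-1/2}$, and
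\begin{equation}\label{eq:gf}
\sum_{j\ge0}\ell_j(x)v^j=(1-v)^{-1/2}\exp\left(-\frac{x^2}2\,\frac{1+v}{1-v}\right),\qquad|v|<1 .
\end{equation}
For each fixed $b\ge0$ and integer $i\ge0$ we also have
\begin{equation}\label{eq:herm}
\|e^{b|x|}\ell_j^{(i)}\|_2+\|e^{b|x|}\ell_j^{(i)}\|_\infty\le Ce^{C\sqrt j}.
\end{equation}
To see this, recall that multiplication by $x$ and differentiation each map the span of the Hermite functions of order at most $o$ into that of order at most $o+1$, with norm at most $\{2(o+1)\}^{1/2}$. With $o=2j+i$,
\[
\|x^l\ell_j^{(i)}\|_2\le C(j+1)^{i/2}\{2(o+l)\}^{l/2}\le C(j+1)^{i/2}\{(4o)^{l/2}+(4l)^{l/2}\}.
\]
Multiplying by $b^l/l!$ and summing over $l$ bounds the first term of \eqref{eq:herm}. The second follows from $\|F\|_\infty^2\le2\|F\|_2\|F'\|_2$ with $F=\cosh(bx)\ell_j^{(i)}$.

\paragraph{The identity.}
Put $\lambda=1/(\sigma^2+\tau^2)=R^2/(1-R^2)$. Since $\sigma^{-2}=R^2/(H-R^2)$, the definitions give
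\begin{equation}\label{eq:consts}
2t=1-\lambda,\qquad p\xi=t+\lambda,\qquad p/\xi=t+\sigma^{-2},\qquad x_0=\frac{p+t}{p-t}.
\end{equation}
In particular $t>0$ and $t+p>t+p\xi=1$. Let $\kappa=\{1+\sigma^2(t+p)\}^{-1/2}$ and $r=\kappa^2(t+p)+\tau^{-2}$, and define
\[
f_j(z)=e^{-tz^2/2}\ell_j(\sqrt p\,z),\qquad \psi_j(s)=e^{s^2/(2\tau^2)}\ell_j(\sqrt r\,s).
\]
We claim that
\begin{equation}\label{eq:svd}
f_j*\varphi_\sigma=\kappa\,x_1^{-j}\,\psi_j,\qquad
1=\kappa\sqrt{1+x_0}\,\sum_{j\ge0}(-x_0/x_1)^j\,\psi_j(s)\quad\text{for all }s .
\end{equation}

Let $T(v)=t+p(1+v)/(1-v)$. By \eqref{eq:consts},
\[
T(x_1)=-\sigma^{-2},\qquad T(-x_1)=-\lambda,\qquad T(-x_0)=0 .
\]
The function $(1-v)\{1+\sigma^2T(v)\}$ is affine in $v$ and vanishes at $x_1$. The function $\tau^{-2}+T/(1+\sigma^2T)$ is a M\"obius function of $v$, with its pole at $x_1$ and its zero at $-x_1$. Their values at $v=0$ are $\kappa^{-2}$ and $r$. Hence, with $y=v/x_1$,
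\[
(1-v)(1+\sigma^2T)=\kappa^{-2}(1-y),\qquad \frac T{1+\sigma^2T}=-\frac1{\tau^2}+r\,\frac{1+y}{1-y}.
\]
By \eqref{eq:gf}, for real $v\in(-x_1,1)$,
\begin{equation}\label{eq:gf2}
\{(1-v)(1+\sigma^2T)\}^{-1/2}\exp\left\{-\frac{Ts^2}{2(1+\sigma^2T)}\right\}=\kappa\sum_{j\ge0}(v/x_1)^j\psi_j(s).
\end{equation}
For $|v|<1$ the left side is the convolution of $\varphi_\sigma$ with $(1-v)^{-1/2}e^{-Tz^2/2}=\sum_jv^jf_j(z)$, and \eqref{eq:herm} allows convolution term by term. Comparing coefficients proves the first part of \eqref{eq:svd}. Setting $v=-x_0$ in \eqref{eq:gf2} proves the second.

\section{Result~\ref{res:main}: the upper bound}
\label{app:upper}

Let $q_k=w_k\varphi=\sqrt{1+x_0}\sum_{j\le k}(-x_0)^jf_j$. By \eqref{eq:svd},
\[
q_k*\varphi_\sigma=1-e_k,\qquad e_k=\kappa\sqrt{1+x_0}\sum_{j>k}(-x_0/x_1)^j\psi_j .
\]
By \eqref{eq:herm} and $\sqrt j\le\sqrt k+\sqrt{j-k}$, for each fixed $b$ and $i$,
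\begin{equation}\label{eq:ek}
|e_k^{(i)}(s)|\le Ce^{C\sqrt k}(x_0/x_1)^k\exp\{s^2/(2\tau^2)-b|s|\}.
\end{equation}

\paragraph{Bias.}
By \eqref{eq:basic2}, $\E\{Y\chi(A)w_k(Z)\}=\int\chi\,(m-b_k)$, where
\[
b_k(a)=\E\left[\frac{\{h(a,U)+Ds_a\}e_k(s_a)+\sigma^2D_1e_k'(s_a)}{|B|}\right].
\]
For $a\in I$ we have $|s_a+X|\le C$ and $|\partial_as_a|\le M$. For $b$ large enough, therefore,
\[
(1+|s_a|)\exp\{s_a^2/(2\tau^2)-b|s_a|\}\le C\exp\{X^2/(2\tau^2)-|X|\}.
\]
Together with \eqref{eq:ek} and \eqref{eq:tail}, this justifies differentiating under the expectation and gives
\begin{equation}\label{eq:bias}
\sup_{a\in I}|b_k^{(i)}(a)|\le Ce^{C\sqrt k}(x_0/x_1)^k,\qquad 0\le i\le\beta .
\end{equation}

\paragraph{Variance.}
When $A\in I$, $\E(Y^2\mid U,Z,N)\le CW^2(1+|Z|+|S|)^2$. Hence
\[
\E\{Y^2\chi(A)^2w_k(Z)^2\}\le C\iint\chi(a)^2\,\frac{q_k(z)^2}{\varphi(z)}\,
\E\{W^2(1+|z|+|s_a|)^2\varphi_\sigma(s_a-z)\}\dd z\dd a .
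\]
Completing the square,
\[
\frac{(s-z)^2}{\sigma^2}+\frac{s^2}{\tau^2}=\lambda z^2+(\sigma^{-2}+\tau^{-2})(s-\lambda\tau^2z)^2 .
\]
Also $|s|\le|z|+|s-\lambda\tau^2z|$, and $X^2/(2\tau^2)-|X|\ge s_a^2/(2\tau^2)-C|s_a|-C$. It follows that
\[
(1+|z|+|s_a|)^2\varphi_\sigma(s_a-z)\le C\exp\{X^2/(2\tau^2)-|X|\}\,\exp(-\lambda z^2/2+C|z|).
\]
Use \eqref{eq:tail}, and note that $e^{-\lambda z^2/2}/\varphi(z)=\sqrt{2\pi}\,e^{tz^2}$ cancels the factor $e^{-tz^2}$ in $q_k^2$. By \eqref{eq:herm} and the triangle inequality,
\begin{equation}\label{eq:var}
\E\{Y^2\chi(A)^2w_k(Z)^2\}\le C\|\chi\|_2^2\int\Bigl\{\sum_{j\le k}(-x_0)^j\ell_j(\sqrt p\,z)\Bigr\}^2e^{C|z|}\dd z
\le Ce^{C\sqrt k}\,x_0^{2k}\,\|\chi\|_2^2 .
\end{equation}

\paragraph{Summing over scales.}
Let $a$ be one of the $a_i$. The function $m$ has $\beta$ bounded derivatives on $I$ and $\sum_{j\le J}\chi_j=K_J$. So the integrals $\int\chi_j(x-a)m(x)\dd x$, $j\le J$, sum to $m(a)+O(2^{-J\beta})$.

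The $j$th term of $\hat m(a)$ estimates the $j$th of these integrals. For $j\ge1$ the moments of $\chi_j$ of orders $0,\dots,\beta-1$ vanish. By Taylor's theorem and \eqref{eq:bias}, the bias of the term is at most $Ce^{C\sqrt{k_j}}2^{-j\beta}(x_0/x_1)^{k_j}$; for $j=0$ this is immediate from \eqref{eq:bias}. By \eqref{eq:var} its standard deviation is at most
\[
Ce^{C\sqrt{k_j}}\,2^{j/2}n^{-1/2}x_0^{k_j}=Ce^{C\sqrt{k_j}}\,2^{-j\beta}n_j^{-1/2}x_0^{k_j}.
\]
Since $x_1^{k_j}\asymp n_j^{1/2}$ and $x_0=x_1^{1-2\alpha}$, both bounds are at most $Ce^{C\sqrt{\log n}}\,2^{-j\beta}n_j^{-\alpha}$. The sequence $2^{-j\beta}n_j^{-\alpha}$ is geometric in $j$ and $n_J\ge1$, so each of its terms is at most $\max(n^{-\alpha},2^{-J\beta})\le Cn^{-\alpha_\beta}$. There are $O(\log n)$ terms. The root mean squared error of $\hat m(a)$ is thus at most $Ce^{C\sqrt{\log n}}n^{-\alpha_\beta}$.

The case $j=0$ with $Y=1$ gives the same bound for $\hat d-d$, and truncation can only reduce this error because $d\in[1/M,M]$. Finally $|\hat m/\hat d-m/d|\le M|\hat m-m|+M^2|m|\,|\hat d-d|$, and $|m|\le C$. \qed

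\section{Result~\ref{res:main}: the lower bound}
\label{app:lower}

We use Le Cam's two-point bound~\cite[Chapter~2]{Tsybakov}. If the values of $\theta$ in two models differ by $\Delta$, and the distributions of the sample are within total variation $1/2$, then every estimator has mean absolute error at least $\Delta/4$ in one of them. For this it suffices that the total variation distance, or the $\chi^2$ divergence, for one observation be at most $1/(2n)$.

Take $B=1$, $U=V\sim N(0,\tau^2)$, $D_1=D_2=0$ and $Y$ binary. Then \eqref{eq:tail} holds with $W=1$ for large $M$. The first model has $h=1/2$. For the second, fix a smooth compactly supported $\zeta$ with $\sum_ic_i\zeta(a_i)=1$, and let
\[
h(a,v)=\frac12+\varepsilon_k\,\zeta(a)\,\frac{g_k(a-v)}{\varphi_\tau(v)},\qquad g_k(s)=e^{-s^2/(2\tau^2)}\ell_k(\sqrt r\,s).
\]
For $a$ in the support of $\zeta$, $1/\varphi_\tau(a-s)\le C\exp\{s^2/(2\tau^2)+C|s|\}$. By \eqref{eq:herm}, $|g_k^{(i)}(s)|/\varphi_\tau(a-s)\le Ce^{C\sqrt k}$ for $i\le\beta$. We may therefore take $\varepsilon_k=ce^{-C\sqrt k}$ so that $h\in[1/4,3/4]$ and its first $\beta$ derivatives in $a$ are at most one in absolute value. Both models lie in $\cP$.

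\paragraph{Separation.}
The values of $\theta$ differ by $\varepsilon_k|\int g_k|$. By orthogonality, $\int g_k\psi_j$ is $\|\ell_k\|_2^2/\sqrt r$ if $j=k$ and zero otherwise. Integrate the second part of \eqref{eq:svd} against $g_k$; this may be done term by term because $\int|g_k\psi_j|\le C$. We obtain
\begin{equation}\label{eq:sep}
\varepsilon_k\Bigl|\int g_k\Bigr|=\varepsilon_k\,\kappa\sqrt{1+x_0}\,(x_0/x_1)^k\|\ell_k\|_2^2/\sqrt r\ \ge\ ce^{-C\sqrt k}x_1^{-2\alpha k}.
\end{equation}

\paragraph{Divergence.}
In both models $A$ given $Z=z$ is normal with mean $z$ and variance $1/\lambda$; call its density $f(a\mid z)$. In the second,
\[
\pr(Y=1\mid A=a,Z=z)-\tfrac12=\varepsilon_k\,\zeta(a)\,F_k(z)/f(a\mid z),\qquad F_k=g_k*\varphi_\sigma .
\]
The function $F_k$ is even and bounded, so $e^{-tz^2/2}F_k(z)$ is even and square integrable. By \eqref{eq:svd}, its inner product with $\ell_j(\sqrt p\,z)$ is $\int F_kf_j=\kappa x_1^{-j}\int g_k\psi_j$, which vanishes unless $j=k$. By completeness,
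\[
e^{-tz^2/2}F_k(z)=\kappa\sqrt{p/r}\;x_1^{-k}\,\ell_k(\sqrt p\,z).
\]
On the support of $\zeta$, $\varphi(z)/f(a\mid z)\le Ce^{-tz^2+C|z|}$. By \eqref{eq:herm}, the $\chi^2$ divergence of the second model from the first is
\[
4\varepsilon_k^2\iint\zeta(a)^2F_k(z)^2\frac{\varphi(z)}{f(a\mid z)}\dd z\dd a
\le Cx_1^{-2k}\int\ell_k(\sqrt p\,z)^2e^{C|z|}\dd z\le Ce^{C\sqrt k}x_1^{-2k}.
\]
This is at most $1/(2n)$ for $k=\lceil\log n/(2\log x_1)+C'\sqrt{\log n}\rceil$, with $C'$ and $n$ large. Then \eqref{eq:sep} gives $\risk(\cP)\ge n^{-\alpha}e^{-C\sqrt{\log n}}$.

\paragraph{The regression bound.}
Keep the same first stage and compare $h=1/2$ with $h=1/2+c\,b^\beta\zeta_0\{(a-a_1)/b\}$. Here $\zeta_0$ is a smooth bump with $\zeta_0(0)=1$, and $b=n^{-1/(2\beta+1)}$. The density of $A$ is bounded, so the divergence is at most $Cc^2b^{2\beta+1}\le1/(2n)$ for small $c$. For large $n$ the values of $\theta$ differ by $c|c_1|b^\beta$. Thus $\risk(\cP)\ge cn^{-\beta/(2\beta+1)}$ as well. \qed

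\section{A common curve: proof of Result~\ref{res:common}}
\label{app:common}

In this section $C_*>1$ denotes constants depending only on $H$ and $\epsilon$. We write $\cD$ for minus the derivative and $\He_j$ for the Hermite polynomials, so that $\cD^j\varphi=\He_j\varphi$. We shall use an elementary fact.
\begin{equation}\label{eq:trig}
\parbox{0.86\textwidth}{A nonzero finite sum of exponentials $e^{\mathrm i\omega x}$ with distinct real frequencies exceeds a fixed positive number in modulus somewhere on every interval of a fixed length.}
\end{equation}
Indeed, its mean square over an interval tends to the sum of the squared moduli of its coefficients as the length grows, uniformly in the position of the interval.

\paragraph{The first stage.}
Let $\rho=(R^2/H)^{1/2}$ and $\tilde S=\rho S$. Then $\tilde S$ is standard normal, with correlation $\rho$ with $Z$. Put $H'=\min\{(1+\epsilon)^2H,(1+H)/2\}$ and $\varsigma^2=(1+H')/2$, so that $H<H'<\varsigma^2<1$. For $k\ge2$ let $b_1,\dots,b_k$ be equally spaced from $\sqrt H$ to $\sqrt{H'}$. Let $\tilde B$ be uniform on these points, let $V$ given $\tilde B=b$ be $N(0,1-b^2)$, and let $U=(V,\tilde B)$ and $A=V+\tilde B\tilde S$. Then $B=\rho\tilde B$. Given $B$, the variable $X$ is centered normal with variance between $(1-H')/H'$ and $\tau^2$, so \eqref{eq:tail} holds with $W=1$ for large $M$.

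We compare two models with this first stage, valid instruments and binary $Y$:
\begin{equation}\label{eq:two}
h(a,u)=\tfrac12+\varepsilon\,\delta(a)\qquad\text{and}\qquad h(a,u)=\tfrac12+\varepsilon\,\nu(u).
\end{equation}
Here $\delta=\cD^o\varphi_\varsigma/(\varphi\sqrt{o!})$ for an integer $o\in[2k,3k]$ chosen below, and $\nu$ will satisfy
\begin{equation}\label{eq:match}
\E[\{\delta(A)-\nu(U)\}\He_j(\tilde S)\mid A]=0,\qquad 0\le j<k .
\end{equation}

\paragraph{Construction of $\nu$.}
Write $\nu(v,b_i)=u_i(v)/\varphi_{(1-b_i^2)^{1/2}}(v)$ and $\mu_j=k^{-1}\sum_ib_i^j$. By the formula $\E\{F(\tilde S)\He_j(\tilde S)\}=\E\{F^{(j)}(\tilde S)\}$, equation \eqref{eq:match} multiplied by the density of $A$ reads
\begin{equation}\label{eq:match2}
\frac1k\sum_{i=1}^kb_i^j\,\cD^j(u_i*\varphi_{b_i})=\mu_j\,\delta\,\He_j\,\varphi=\frac{\mu_j}{\sqrt{o!}}\He_j\,\cD^o\varphi_\varsigma .
\end{equation}
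The transform $\int e^{ya}(\cdot)\dd a$ turns $\cD$ into multiplication by $y$. Moreover $\sum_jx^j\He_j(a)/j!=e^{ax-x^2/2}$, and
\[
\int e^{ya}e^{ax-x^2/2}\,\cD^o\varphi_\varsigma(a)\dd a=e^{\varsigma^2y^2/2}\,(y+x)^o\,e^{\varsigma^2xy-(1-\varsigma^2)x^2/2}.
\]
Comparing coefficients of $x^j$ gives $\He_j\,\cD^o\varphi_\varsigma=\cD^jP_j(\cD)\varphi_\varsigma$, where
\[
P_j(y)=\sum_{e+l+2q=j}\frac{j!}{l!\,q!}\binom oe\varsigma^{2l}\Bigl(\frac{\varsigma^2-1}2\Bigr)^qy^{\,o-2e-2q}.
\]
The sum is over nonnegative integers $e,l,q$, and $P_j$ is a polynomial because $o\ge2j$. Let $\sum_{j<k}\Lambda_{ij}b^j$ be the Lagrange polynomial equal to one at $b_i$ and zero at the other nodes. The matrix $\Lambda$ inverts the Vandermonde matrix, so $\sum_ib_i^j\Lambda_{ij'}$ is one if $j=j'$ and zero otherwise. Hence \eqref{eq:match2} is solved by
\[
u_i=\frac k{\sqrt{o!}}\sum_{j<k}\Lambda_{ij}\,\mu_j\,P_j(\cD)\,\varphi_{(\varsigma^2-b_i^2)^{1/2}} .
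\]

\paragraph{Size of $\nu$ and $\delta$.}
Cauchy's estimate for $e^{ax-x^2/2}$ on the circle $|x|=\sqrt l$ gives $|\He_l(a)|\le\sqrt{l!}\,e^{|a|\sqrt l+l/2}$. Since $|a|\sqrt l\le ca^2+l/(4c)$ for every $c>0$, and $H'<\varsigma^2<1$,
\[
|\cD^l\varphi_{(\varsigma^2-b^2)^{1/2}}(v)|\le C_*^{\,l+1}\sqrt{l!}\;e^{-v^2/C_*}\,\varphi_{(1-b^2)^{1/2}}(v),\qquad 0\le b\le\sqrt{H'} .
\]
We have $e!\,q!\,\{(o-2e-2q)!\}^{1/2}\le\sqrt{o!}$, because $(e!)^2\le(2e)!$ and $(q!)^2\le(2q)!$. Also $\binom oe\le2^o$, and the multinomial coefficients $j!/(e!\,l!\,q!\,q!)$ sum to at most $4^j$. Therefore
\[
|P_j(\cD)\varphi_{(\varsigma^2-b_i^2)^{1/2}}|\le C_*^{\,k}\sqrt{o!}\;\varphi_{(1-b_i^2)^{1/2}} .
\]
For the Lagrange coefficients,
\[
\sum_j|\Lambda_{ij}|\le\prod_{l\ne i}\frac{1+b_l}{|b_i-b_l|}\le\frac{\{2(k-1)/(b_k-b_1)\}^{k-1}}{(i-1)!\,(k-i)!}\le C_*^{\,k}.
\]
So $|\nu|\le C_*^k$. The bound on $\cD^l$ with $b=0$ and Leibniz's rule show that $\delta$ and its first $\beta$ derivatives are at most $Ck^{\beta/2}C_*^k$ in absolute value. For large $k$, after enlarging $C_*$, the choice $\varepsilon=C_*^{-k}/4$ puts both models of \eqref{eq:two} in $\cP_\epsilon$.

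\paragraph{Total variation.}
Let
\[
\Xi_a(s)=\frac\varepsilon k\sum_i\{\delta(a)-\nu(a-b_is,b_i)\}\,\varphi_{(1-b_i^2)^{1/2}}(a-b_is).
\]
This is the difference between the two densities of $(Y=1,A=a)$ given $\tilde S=s$. The models share the distribution of $(Z,A)$, so the total variation distance for one observation is $\int\E|\E\{\Xi_a(\tilde S)\mid Z\}|\dd a$. By \eqref{eq:match}, $\Xi_a(\tilde S)$ is orthogonal to $\He_j(\tilde S)$ for $j<k$. Since $\E\{\He_j(\tilde S)\mid Z\}=\rho^j\He_j(Z)$,
\[
\E|\E\{\Xi_a(\tilde S)\mid Z\}|\le\rho^k[\E\{\Xi_a(\tilde S)^2\}]^{1/2}\le C\rho^k\varphi(a)^{1/2}.
\]
The last step holds because $|\Xi_a(s)|$ is at most the density of $A$ given $\tilde S=s$, which is bounded and averages to $\varphi(a)$. The distance is thus at most $C\rho^k$, and this is at most $1/(2n)$ for $k=\lceil\log(2Cn)/\log(1/\rho)\rceil$.

\paragraph{Separation.}
By \eqref{eq:match} with $j=0$, $\E\{\nu(U)\}=\E\{\delta(A)\}=0$. The weighted mean of $\nu$ is also zero, because $\int u_i=0$ for each $i$: every power of $y$ in $P_j$ is at least $o-2j>0$. So $h^*=1/2$ in the second model, and the values of $\theta$ differ by $\varepsilon|\sum_ic_i\delta(a_i)|$. For fixed $x$, the classical asymptotic formula for Hermite polynomials~\cite[Section~8.22]{Szego} states that, as $o\to\infty$,
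\[
\He_o(x)/\sqrt{o!}=\{2/(\pi o)\}^{1/4}e^{x^2/4}\{\cos(x\sqrt o-o\pi/2)+O(o^{-1/2})\}.
\]
Since $\cD^o\varphi_\varsigma(a)=\varsigma^{-o}\He_o(a/\varsigma)\varphi_\varsigma(a)$,
\[
\sum_ic_i\delta(a_i)=\varsigma^{-o}\{2/(\pi o)\}^{1/4}\bigl[\operatorname{Re}\{(-\mathrm i)^o\,\Theta(\sqrt o)\}+O(o^{-1/2})\bigr],
\]
where $\Theta(x)=\sum_ic_i'e^{\mathrm ia_ix/\varsigma}$ with nonzero constants $c_i'$. The function $\Theta$ is Lipschitz, consecutive values of $\sqrt o$ become close, and $\sqrt{3k}-\sqrt{2k}\to\infty$. By \eqref{eq:trig}, for large $k$ there is an integer $o_1\in[2k,3k-1]$ with $|\Theta(\sqrt{o_1})|\ge c$. For $o=o_1$ and $o=o_1+1$ the bracket gives, up to sign and a vanishing error, the real and the imaginary part of $\Theta(\sqrt{o_1})$. One of these choices makes it at least $c/2$ in modulus. As $\varsigma<1$, the separation is then at least $cC_*^{-k}$. With the value of $k$ above and $\log(1/\rho)=\frac12\log(H/R^2)$, Le Cam's bound proves the result. \qed

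\section{Separate samples: proof of Proposition~\ref{prop:hybrid}}

Take the first stage of Appendix~\ref{app:lower} and compare $h=1/2$ with $h(a)=1/2+x^{-\beta}\cos(xa+\vartheta)/4$. By \eqref{eq:trig} we can choose $x$ between $\{2\log(2n)\}^{1/2}$ and that value plus a constant, and then $\vartheta$, so that $\sum_ic_i\cos(xa_i+\vartheta)\ge c$. The values of $\theta$ then differ by at least $c(\log n)^{-\beta/2}$. The distribution of $(Z,A)$ is the same in both models. Given $Z$, the exposure is normal with variance $\sigma^2+\tau^2>1$, so the two values of $\pr(Y=1\mid Z)$ differ by at most $e^{-x^2/2}\le1/(2n)$. Le Cam's bound applies. \qed

\section{Allele counts: proof of Proposition~\ref{prop:counts}}

We have $T(0)=t+p>1$, so $\operatorname{Re}T(v)>1$ on a small circle about $v=0$. Cauchy's estimate for $(1-v)^{-1/2}e^{-\{T(v)-1\}z^2/2}=\sum_jv^je^{z^2/2}f_j(z)$ on this circle shows that $w_k$ and its first three derivatives are bounded by $C^{k+1}$. Consequently $\hat m(a_i)=\Pn\{Y\Psi(A,Z)\}$, where $\Psi$ vanishes for doses outside a compact subset of $I$, and $\Psi$ and its derivatives up to order three are bounded by $Cn'^{\,C_0}$ for a constant $C_0$. The standard deviation of $\hat m(a_i)$ is therefore at most $Cn'^{\,C_0}n^{-1/2}$.

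For the mean we use Lindeberg's replacement argument. Fix $U$ and let
\[
F(g)=\Psi\Bigl(V_0+\sum_jB_jg_j,\ \sum_j\gamma_jg_j\Bigr)\Bigl\{h\Bigl(V_0+\sum_jB_jg_j,\,U\Bigr)+\sum_j\Delta_jg_j\Bigr\}.
\]
Then
\[
|\partial_j^3F(g)|\le Cn'^{\,C_0}(|\gamma_j|+|B_j|+|\Delta_j|)^3\Bigl(1+\Bigl|\sum_l\Delta_lg_l\Bigr|\Bigr).
\]
Replace the $G_j$ by standard normals one at a time, expanding $F$ to second order in $g_j$ about zero. The first two moments agree, and the sum of the other terms $\Delta_lg_l$ has variance at most $M$. The $j$th replacement thus changes the mean of $F$ by at most $Cn'^{\,C_0}\E(G_j^4)(|\gamma_j|+|B_j|+|\Delta_j|)^3$. Summing over $j$ and averaging over $U$, the mean of $\hat m(a_i)$ is within $Cn'^{\,C_0}\eta$ of its value in the normal model. By Appendix~\ref{app:upper} that value is within $Cn'^{\,-\alpha_\beta/2}$ of $m(a_i)$. The same argument applies to $\hat d$, and $\theta$ is the same in the two models. Hence
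\[
\E|\hat\theta-\theta|\le Cn'^{\,-\alpha_\beta/2}+Cn'^{\,C_0}(\eta+n^{-1/2}),
\]
and $c=1/(2C_0)$ gives the claim. \qed

\end{document}
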